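# Financing Renewable Capacity by Insuring Risk-Averse Users against Impartial Load Shedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** When shortages are shared in proportion to demand, a user who declines reliability insurance still benefits from the capacity that others pay for. In the contract of Zhao, Wang, Huang and Lin, insurance therefore never adds capacity. We show that, for risk-averse users, this depends on how proportional sharing is carried out. We assume that the utility is the only insurer, that the load forms $B\ge2$ equal blocks, and that shedding treats the blocks alike and ignores who is insured. An optimal rule in this class draws one random shedding order and keeps it for the whole investment horizon. We determine the premium income it supports in the limit of a long horizon and small aversion to daily risk. In the same limit, round-robin shedding supports nothing beyond expected claims. Our main result applies to any positive lower bound on absolute risk aversion and any positive electricity price at which a utility without insurance underinvests. For long enough horizons, a voluntary and incentive-compatible contract meets the regulated profit, leaves no user worse off, and has social cost within a factor $B/(B-1)$ of the optimum under proportional sharing. This holds for every distribution of daily renewable output, and the factor is best possible.

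## I. Introduction

### A. Background and motivation

A grid supplied by wind and sun needs capacity well above average demand. When the regulated electricity price is low, bills do not pay for that capacity. Reliability insurance has been proposed as a remedy: users buy compensation for lost load, and the insurer invests their premiums.

Zhao *et al.* [1] gave a quantitative model of this proposal. A regulated utility chooses renewable capacity together with a menu of contracts, users privately know their values of lost load (VOLL), and shortages are shared in proportion to demand. They proved that the optimal contract never raises the social cost.

Their contract, however, never builds more than a utility without insurance. Their users are risk neutral and receive the same service whether or not they insure, so no premium can exceed the expected claim. The savings come from returning money that would otherwise buy excess capacity. At low prices, where capacity is lacking, the contract saves nothing.

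A footnote in [1] observes that proportional sharing may be implemented in expectation, for example by round robin. A risk-averse user cares which implementation is used. Taking turns gives everyone nearly the same total outage, whereas a long-lasting random order creates a risk worth insuring. This leads to our question:

- *If shedding must treat insured and uninsured users alike, how should it be carried out, and how much capacity can voluntary premiums then finance?*

### B. Related works

Fumagalli *et al.* [2] studied reliability insurance as a transfer of risk from consumers to a utility. Billimoria and Poudineh [3] and Billimoria *et al.* [4] used it to fund generation, and Huang *et al.* [5] review the area. The design in [4] relies on priority curtailment, which its authors regard as necessary to limit free riding. We show that an exclusive insurer of risk-averse users can do without it when the horizon is long.

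Chao and Wilson [6] and Wilson [7] developed priority service and priority insurance, in which a higher payment buys a better place in the shedding order. It is also classical that scarcity prices equal to VOLL pay for optimal capacity [8]. Joskow and Tirole [9] and Bobtcheff *et al.* [10] studied obligations, taxes and subsidies when prices are capped. These payments are either compulsory or tied to the service received. Our financing identity reduces to the classical one as $B\to\infty$. Our contribution is its exact form for finite $B$, and a contract under which users pay the amount voluntarily without receiving better service.

Voluntary finance of public goods typically fails in large populations with private values [11]. Morgan [12] raised contributions by selling raffle tickets. Matthews [13] and Maskin and Riley [14] used risk to screen risk-averse buyers, and Mirrlees [15] showed that rare events can support strong incentives. We use these last two ideas. Here, however, the utility cannot impose a monetary gamble on someone who declines its contract. It can only distribute the physical shortage, and this restriction determines the answer.

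### C. Main results

We assume an exclusive insurer, risk-averse users who sign before any lottery is drawn, and $B$ equal load blocks.

- *Optimal shedding rule:* Any valid contract under an impartial rule remains valid under a single random order kept for the whole horizon (Proposition 1).

- *Premium income:* For long horizons and small daily risk aversion, premiums alone can finance a capacity up to the point where multiplying it by $B/(B-1)$ stops lowering the social cost (Theorem 2). In the same limit, we find the range of prices at which the social optimum is reached exactly (Theorem 3).

- *Benefits at low prices:* Suppose the price is positive and the no-insurance utility underinvests. For long horizons, insurance brings the social cost within the tight factor $B/(B-1)$ of the optimum, and no user loses (Theorem 4). The lottery need only be held with probability exponentially small in the horizon.

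- *Extensions:* The guarantee extends to unequal loads and, using a deductible, to arbitrary hourly VOLL (Propositions 2 and 3).

As in [1], the social optimum is taken under proportional sharing. It excludes the further gain from shedding low-value load first.

## II. System Model

The horizon has $N$ days, each with hours $t\in\mathcal T$. The utility first commits to a capacity, a shedding rule and a menu. Users then sign for the whole horizon. All randomness is resolved afterwards.

### A. Users

There are $I$ users. User $i$ has demand $D_i^t>0$ in hour $t$ of each day. Write $D_a^t=\sum_iD_i^t$ and $D=\sum_tD_a^t$. His private type $k(i)\in\{1,\dots,K\}$ determines his VOLL, where
$$0\le p\le V_1^t\le\dots\le V_K^t$$
and $p$ is the fixed electricity price. As in [1], the utility knows individual demands and the aggregate demand of each type. It therefore knows $A^t=\sum_iV_{k(i)}^tD_i^t$.

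Unlike in [1], users are risk averse. If user $i$ has average daily cost $Y$, his payoff is $\mathbb E\,u_i(-NY)$. The function $u_i:\mathbb R\to\mathbb R$ is twice continuously differentiable, may be private, and satisfies
$$u_i'>0,\qquad 0<a\le -u_i''/u_i'\le\bar a .$$
Our constructions use only the lower bound $a$. Users cannot insure elsewhere or with one another.

The certainty-equivalent cost $\rho_i(Y)$ is defined by $u_i(-N\rho_i(Y))=\mathbb E\,u_i(-NY)$. Pratt's theorem [16] says that pointwise greater absolute risk aversion gives a greater risk premium. Hence
$$\mathbb EY\le\rho^a(Y)\le\rho_i(Y)\le\rho^{\bar a}(Y),\qquad \rho^a(Y):=\frac1{aN}\ln\mathbb E\,e^{aNY}.\tag{1}$$

### B. Utility

The utility is risk neutral. Capacity $r$ costs $cr$ per day, with $c>0$, and produces $r\Theta^{nt}$ in hour $t$ of day $n$. The daily vectors $(\Theta^{nt})_t$ have entries in $[0,1]$ and are independent and identically distributed. Their distribution is otherwise arbitrary. The unserved fraction of demand and its mean are
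$$L^{nt}=(1-r\Theta^{nt}/D_a^t)^+,\qquad \ell^t(r)=\mathbb EL^{nt}.$$
Each $\ell^t$ is convex and nonincreasing. The daily social cost is
$$C(r)=cr+\sum_tA^t\ell^t(r).$$

Users are grouped into $B\ge2$ blocks, each carrying a share $1/B$ of demand in every hour. A shedding rule chooses fractions $X_b^{nt}\in[0,1]$ with $\sum_bX_b^{nt}=BL^{nt}$. Every user in block $b$ loses the fraction $X_b^{nt}$ of his demand. For such a user $i$, write $\bar X_i^t=\frac1N\sum_nX_b^{nt}$.

**Definition 1 (Impartial rule).** A rule is *impartial* if it ignores contract choices and, given the weather, the array $(X_b^{nt})_{n,t}$ has the same distribution for every block.

Under an impartial rule, $X_b^{nt}$ has conditional mean $L^{nt}$. Thus the allocation rule of [1] holds in expectation. We use three kinds of impartial rule.

- A *balanced rule* has $|\sum_n(X_b^{nt}-L^{nt})|\le\Delta$ for all $b,t$. Exact proportional sharing has $\Delta=0$. Round robin, with a random start and a separate rotation for each hour, has $\Delta=1$.
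- The *single draw* orders the blocks once, uniformly at random and independently of the weather. The block in position $h$ always loses the fraction $x_h(L)=\min\{1,(BL-h+1)^+\}$.
- The *$\varepsilon$-draw* uses the single draw with probability $\varepsilon\in(0,1]$. Otherwise it uses exact proportional sharing throughout.

Every rule satisfies $x_B(L^{nt})\le X_b^{nt}\le x_1(L^{nt})$. The mean losses of the first and last positions are
$$\bar q^t(r)=\mathbb E\,x_1(L^{nt}),\qquad \underline q^t(r)=\mathbb E\,x_B(L^{nt}),$$
and $\underline q^t\le\ell^t\le\bar q^t$. We omit the argument $r$ when it is clear.

## III. Insurance Contract Design

### A. Contract items

We keep the contract form of [1]. Item $m$ charges a premium $\pi_m^t\ge0$ per unit of demand and reimburses $V_m^t-p$ per unit of lost load. Declining insurance is item $0$, with $V_0^t=p$ and $\pi_0^t=0$.

### B. Users' problem

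If user $i$ has type $k$ and takes item $m$, his average daily cost is
$$Y_{ikm}=\sum_t(p+\pi_m^t)D_i^t+\sum_t(V_k^t-V_m^t)D_i^t\bar X_i^t.\tag{2}$$
His own item removes all risk.

**Definition 2 (Valid contract).** A contract is *valid* if $Y_{ikk}\le\rho_i(Y_{ikm})$ for all $i$, all $k\ge1$ and all $m\ge0$.

The case $m=0$ is individual rationality, and the other cases are incentive compatibility. More generally, we call a contract of any form *voluntary* if each user may decline it and pay only his electricity bill, with the capacity and the rule unchanged.

For $\lambda\in[0,1]$, consider the premiums
$$\pi_k^t=(V_k^t-p)\,q_\lambda^t,\qquad q_\lambda^t=(1-\lambda)\ell^t+\lambda\bar q^t.\tag{3}$$
At $\lambda=0$ they equal expected claims. At $\lambda=1$ each user pays as if he were always shed first. Let $g$ be the least positive value of
$$\sum_t(V_k^t-V_m^t)D_i^t(\bar q^t-\ell^t)$$
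over all $i$ and $0\le m<k\le K$, with $g=\infty$ if there is none.

**Theorem 1 (Validity).** *For any capacity and any $\lambda\in[0,1)$, contract (3) is valid under the $\varepsilon$-draw whenever*
$$N\ge\frac{\ln(B/\varepsilon)}{a(1-\lambda)g}.\tag{4}$$

The risk of being drawn first does not average out over time, so it comes to dominate an underinsured user's assessment. Condition (4) allows $\varepsilon$ to be exponentially small in $N$. In that case the grid is almost always operated exactly as in [1].

### C. Utility's problem

Let $\Pi=\sum_{i,t}\pi_{k(i)}^tD_i^t$ be the daily premium income. Under a valid contract, users' total cost is $\Pi+pD$ and the expected profit is $\Pi+pD-C(r)$. The utility minimizes users' cost subject to a regulated profit $\xi\ge0$.

**Problem-Shed: Joint design of capacity, contract and shedding**
$$\begin{aligned}\min\ &\Pi+pD\\ \text{s.t. }&\Pi+pD-C(r)\ge\xi,\quad\text{the contract is valid},\\ \text{var: }&r\ge0,\ \boldsymbol\pi\ge0,\ \text{an impartial rule}.\end{aligned}$$

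**Proposition 1 (Optimal rule).** *For every horizon and capacity, a contract that is valid under some impartial rule is valid under the single draw, with the same profit.*

The choice of rule in Problem-Shed is therefore settled without any limiting argument.

## IV. Benchmarks

### A. Social-optimum benchmark

We assume that the convex function $C$ has a unique minimizer $r^\dagger>0$. Every feasible point of Problem-Shed costs users at least $C(r^\dagger)+\xi$. We value lost load at the full VOLL, as the proof of Proposition 1 in [1] does.

### B. No-insurance benchmark

Without insurance, the profit is the concave function
$$f(r)=p\sum_tD_a^t(1-\ell^t(r))-cr.$$
We assume that $f(r)\ge\xi$ is feasible, which is automatic if $\xi=0$. The no-insurance utility builds the largest feasible capacity $r^\ddagger$, so $f(r^\ddagger)=\xi$. We will use the identity
$$C(r)+f(r)=pD+\sum_t(A^t-pD_a^t)\,\ell^t(r).\tag{5}$$
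It shows that $f$ decreases beyond $r^\dagger$. Underinvestment, $r^\ddagger<r^\dagger$, is therefore equivalent to $f(r^\dagger)<\xi$. This is the low-price range of [1], in which their contract builds $r^\ddagger$.

## V. Analysis of the Insurance Contract

We first find what premiums can pay for and then derive the benefits. All proofs are in the appendices.

### A. Premium income and the social optimum

Write $r^+=Br/(B-1)$.

**Lemma 1 (First and last positions).** *For every capacity and hour,*
$$\bar q^t(r)=\ell^t(r)+(B-1)\big[\ell^t(r)-\ell^t(r^+)\big],\qquad \underline q^t(r)=\ell^t(Br).$$

The extra loss from being first is thus proportional to the benefit of expanding capacity to $r^+$. This ties premium income to the social value of investment. Define
$$\bar f(r)=(B-1)\big[C(r)-C(r^+)\big]+p\sum_tD_a^t\big(1-\bar q^t(r)\big).\tag{6}$$
Let $M_i=\sum_t(V_K^t-p)D_i^t$ and $\eta=\frac{\bar a}8\sum_iM_i^2$. The term $\eta$ bounds the aversion to daily weather risk and does not depend on $N$.

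**Theorem 2 (Attainable profit).** *Fix a capacity $r$.*

1. *Contract (3) earns $(1-\lambda)f(r)+\lambda\bar f(r)$ when users take their own items.*
2. *Under any impartial rule and any horizon, every voluntary contract earns at most $\bar f(r)+\eta$.*
3. *Under a balanced rule, every voluntary contract earns at most $f(r)+\eta+\frac\Delta N\sum_iM_i$.*

Let the horizon grow and then let $\bar a\to0$. By Theorems 1 and 2, the greatest attainable profit tends to $f(r)$ under round robin, as in [1], but to $\bar f(r)$ under the single draw.

At $p=0$, we have $\bar f(r)\ge0$ exactly when $C(r)\ge C(r^+)$. The largest such capacity lies between $(1-1/B)r^\dagger$ and $r^\dagger$. With many blocks, the most that premiums alone can finance in this limit is therefore the social optimum itself. The rate $\bar q^t$ then tends to the loss-of-load probability, as in classical scarcity pricing.

To describe when $r^\dagger$ is reached exactly, define
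$$\underline p_B=\frac{\xi+(B-1)\big[C((r^\dagger)^+)-C(r^\dagger)\big]}{\sum_tD_a^t(1-\bar q^t(r^\dagger))},$$
$$\overline p_B=\frac{\xi+C(r^\dagger)-\sum_t(A^t-V_1^tD_a^t)\,\ell^t(Br^\dagger)}{D}.$$

**Theorem 3 (Prices that support the optimum).**

1. *If $\underline p_B<p<\overline p_B$, then for every $a$ and $\varepsilon$ and all large $N$, the $\varepsilon$-draw admits a valid contract with capacity $r^\dagger$ and profit exactly $\xi$. It solves Problem-Shed.*
2. *If $p<\underline p_B$ or $p>\overline p_B$, and $\bar a$ is small enough, no impartial rule admits such a contract at any horizon.*
3. *If $\xi=0$ and $C$ is differentiable at $r^\dagger$, then $\underline p_B\to0$ as $B\to\infty$ with the aggregate data fixed.*

Replacing $\bar q^t$ and $\underline q^t$ by $\ell^t$ in the proof gives the two price thresholds of [1]. Under the assumptions of part 3, their low-price range disappears as the blocks become small.

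### B. Benefits of the insurance contract

Our main result covers low prices for any number of blocks, without differentiability.

**Theorem 4 (Guarantee at low prices).** *Suppose $p>0$ and $r^\ddagger<r^\dagger$. There are $r\in[r^\ddagger,r^\dagger]$ and $\lambda\in[0,1)$, independent of $a$, $\varepsilon$ and $N$, such that contract (3) earns exactly $\xi$ and has the following properties.*

1. *$r\ge(1-1/B)\,r^\dagger$ and $C(r)\le\dfrac{B}{B-1}\,C(r^\dagger)$.*
2. *Every user's cost is certain and is at most his expected cost in the no-insurance benchmark.*

*The contract is valid under the $\varepsilon$-draw whenever (4) holds. If $C$ is differentiable at $r^\dagger$, one can take $r=r^\dagger$ for all large $B$, with the aggregate data fixed.*

*No voluntary contract with nonnegative profit under an impartial rule can guarantee a factor below $B/(B-1)$ on all instances, whatever the horizon and the users' risk aversion.*

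Two blocks already give a factor of two. Under exact proportional sharing the ratio is unbounded, as the example in Appendix V shows.

The utility chooses a rule that is risky for the uninsured, so one might expect users to lose from it. Part 2 shows that, under profit regulation, the added capacity compensates every user.

### C. Extensions

Equal blocks are not essential to the construction.

**Proposition 2 (Unequal loads).** *Suppose instead that users can be shed individually and that $D_i^t\le D_a^t/B$ for all $i,t$. There is a rule that ignores contract choices, shares shortages proportionally in conditional expectation, and makes (3) valid for each $\lambda<1$ and all large $N$. Parts 1 and 2 of Theorem 4 therefore remain attainable.*

The horizon in (4) grows as types get closer together. A deductible removes this dependence. Let each user now have an arbitrary private vector $V_i^t\ge p$, with $A^t$ still known. Under the $\varepsilon$-draw, let $G_i$ be the event that the draw is held and his block comes first. Put
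$$Q_i=(1-\lambda)\mathbb P+\lambda\,\mathbb P(\,\cdot\mid G_i),\qquad \gamma=1+\frac{\lambda B}{(1-\lambda)\varepsilon}.$$
The user chooses reimbursement rates $v^t\ge0$ and a lump sum $\delta\ge0$ that he pays if $G_i$ occurs. His premium for the horizon is
$$N\sum_tq_\lambda^tv^tD_i^t-Q_i(G_i)\,\delta.$$
The choice $(0,0)$ declines insurance. We allow this net premium to be negative.

**Proposition 3 (Arbitrary VOLL).** *For every $N$ and $\lambda\in[0,1)$, each user has an optimal choice with $v^t=V_i^t-p$ in all hours. The profit is at most $I\ln\gamma/(aN)$ below that in part 1 of Theorem 2. Under the assumptions of Theorem 4 and for large $N$, its parts 1 and 2 hold with certainty-equivalent cost in place of certain cost, and with profit between $\xi$ and $\xi+O(1/N)$.*

## VI. Numerical Studies

### A. Setup

We use parameters like those of [1]: uniform output, flat demand, $c=1$, and VOLL of 15 and 25 in equal shares. We take 24 hours, $D_a^t=1$ and $\xi=0$. For $r\ge1$,
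$$\ell^t=\frac1{2r},\qquad \bar q^t=\frac{2B-1}{2Br},\qquad C(r)=r+\frac{240}r.$$
Hence $r^\dagger=\sqrt{240}\approx15.49$. The equation $C(r)=C(r^+)$ has the root $r^\dagger\sqrt{1-1/B}$, whose cost ratio is $(2B-1)/(2\sqrt{B(B-1)})$.

### B. Impact of the number of blocks

The table gives the long-horizon values.

| Design | Prices supporting $r^\dagger$ | Bound on $C(r)/C(r^\dagger)$ at lower positive prices |
|---|---|---|
| Contract of [1] | 0.667 to 1.130 | 15.5 |
| $B=2$ | 0.339 to 1.210 | 1.061 |
| $B=4$ | 0.171 to 1.251 | 1.011 |
| $B=16$ | 0.043 to 1.281 | 1.001 |

At $p=1/3$, the contract of [1] builds $r^\ddagger\approx7.46$ and saves nothing. With four blocks, contract (3) builds $r^\dagger$ using $\lambda\approx0.68$. Social cost falls by 21.8%, and the two types save 20.4% and 22.7%.

### C. Required risk aversion

In this example, with $\varepsilon=1$ and equal demands, (4) requires $a$ times the average user's cost over the horizon to be at least about 23. For a cost of 30,000 dollars, this means $a\approx8\times10^{-4}$ per dollar. That is strong risk aversion at such stakes, so the horizon condition is a real restriction.

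## VII. Conclusion

Implementations of proportional sharing that agree in expectation can finance very different amounts of capacity. For risk-averse users and long horizons, one lasting random order lets an exclusive insurer come within the tight factor $B/(B-1)$ of the social optimum at low prices, with no user worse off.

Exclusivity is essential, since fair outside insurance would cap the profit at $f(r)$ again. The model also takes lost-load costs to be linear and prevents users from relocating after the draw. We have not determined the optimal premiums for short horizons, although Proposition 1 identifies the rule to use.

## Appendix I. Proof of Theorem 1

Write $z\cdot y=\sum_tz^ty^t$. By (1) and (2), nonnegative premiums are valid if, for all $i,k,m$,
$$\sum_t(\pi_k^t-\pi_m^t)D_i^t\le\rho^a(z\cdot\bar X_i),\qquad z^t=(V_k^t-V_m^t)D_i^t.\tag{7}$$
For an event $G$ of positive probability, Jensen's inequality gives $\mathbb Ee^{aNY}\ge\mathbb P(G)e^{aN\mathbb E[Y\mid G]}$. Thus
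$$\rho^a(Y)\ge\mathbb E[Y\mid G]-\frac{\ln(1/\mathbb P(G))}{aN}.\tag{8}$$

Under (3), the left side of (7) is $z\cdot q_\lambda$. If $z\cdot(\bar q-\ell)\le0$, then
$$z\cdot q_\lambda\le z\cdot\ell=\mathbb E[z\cdot\bar X_i],$$
and (7) follows from (1). This covers every $m\ge k$.

Otherwise $m<k$ and $z\cdot(\bar q-\ell)\ge g$. The event $G_i$ that the draw is held and user $i$'s block comes first has probability $\varepsilon/B$. Also $\mathbb E[\bar X_i\mid G_i]=\bar q$. By (8) and (4),
$$\rho^a(z\cdot\bar X_i)\ge z\cdot\bar q-(1-\lambda)g\ge z\cdot q_\lambda.\qquad∎$$

## Appendix II. Proof of Proposition 1

Fix weights $z^t\ge0$ and a realization of the weather and of the given rule. Put
$$S_b=\frac1N\sum_{n,t}z^tX_b^{nt},\qquad S_h^*=\frac1N\sum_{n,t}z^tx_h(L^{nt}).$$
For any set $J$ of $j$ blocks,
$$\sum_{b\in J}X_b^{nt}\le\min\{j,BL^{nt}\}=\sum_{h\le j}x_h(L^{nt}),$$
with equality when $j=B$. Hence the nonincreasing vector $S^*$ majorizes $S$. The majorization inequality [17] then gives $\sum_b\phi(S_b)\le\sum_h\phi(S_h^*)$ for every convex $\phi$. By impartiality all $S_b$ have the same distribution, so
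$$\mathbb E\phi(S_b)\le\frac1B\sum_h\mathbb E\phi(S_h^*).$$
The right side is the corresponding expectation under the single draw.

Because types are ordered, each cost (2) has the form $y_0\pm S_b$ for a constant $y_0$ and some $z\ge0$. Take $\phi(s)=-u_i(-N(y_0\pm s))$, which is convex. Every deviation is then weakly worse under the single draw. The cost of one's own item and the expected profit are unchanged. ∎

## Appendix III. Proofs of Lemma 1 and Theorem 2

### A. Lemma 1

Let $y=r\Theta^{nt}/D_a^t$, so that $L=(1-y)^+$. Then
$$x_1(L)=BL-(BL-1)^+=B(1-y)^+-(B-1)\Big(1-\frac{By}{B-1}\Big)^+,$$
and $x_B(L)=(1-By)^+$. Take expectations. ∎

### B. Profit of contract (3)

By (5), the profit is
$$pD+\sum_t(A^t-pD_a^t)q_\lambda^t-C(r)=f(r)+\lambda\sum_t(A^t-pD_a^t)(\bar q^t-\ell^t).\tag{9}$$
Since $(B-1)(r^+-r)=r$, Lemma 1 gives
$$\sum_tA^t\bar q^t=C(r)+(B-1)\big[C(r)-C(r^+)\big].\tag{10}$$
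Substituting (10) into the left side of (9) at $\lambda=1$ gives $\bar f(r)$. As (9) is affine in $\lambda$, part 1 follows.

### C. Upper bounds

Hoeffding's lemma [18] states that $\ln\mathbb Ee^{sZ}\le s\,\mathbb EZ+s^2M^2/8$ if $Z$ takes values in an interval of length $M$. For independent copies $Z_n$ of $Z$, it yields
$$\rho^{\bar a}\Big(\frac1N\sum_nZ_n\Big)\le\mathbb EZ+\frac{\bar aM^2}8.\tag{11}$$

Let $z^t=(V_{k(i)}^t-p)D_i^t$. Without insurance, user $i$'s cost is at most
$$p\sum_tD_i^t+\frac1N\sum_nZ_n,\qquad Z_n=\sum_tz^tx_1(L^{nt})\in[0,M_i].$$
Under a voluntary contract, his expected cost is at most the certainty equivalent of his choice. That in turn is at most the certainty equivalent of declining. By (1) and (11), his expected cost is therefore at most $p\sum_tD_i^t+z\cdot\bar q+\bar aM_i^2/8$.

Under any impartial rule, users' expected costs add up to $C(r)$ plus the profit. Summing over users and using (9) at $\lambda=1$ proves part 2.

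Under a balanced rule,
$$z\cdot\bar X_i\le\frac1N\sum_{n,t}z^tL^{nt}+\frac{M_i\Delta}N.$$
The same argument with $L^{nt}$ in place of $x_1(L^{nt})$ proves part 3. ∎

## Appendix IV. Proof of Theorem 3

Evaluate everything at $r^\dagger$. Since $C(0)=\sum_tA^t$, equation (10) gives
$$\sum_tA^t(1-\bar q^t)\ge C(0)-C(r^\dagger)>0.$$
The denominator of $\underline p_B$ is therefore bounded away from zero, uniformly in $B$. If $\xi=0$, its numerator is $r^\dagger$ times a difference quotient of $C$ at $r^\dagger$. Under differentiability this quotient tends to $C'(r^\dagger)=0$, which proves part 3.

Profit $\xi$ requires the income $\Pi^*=C(r^\dagger)+\xi-pD$. Define
$$\Pi^+=\sum_t(A^t-pD_a^t)\bar q^t,\qquad \Pi^-=\sum_t(A^t-V_1^tD_a^t)\underline q^t.$$
By (10) and Lemma 1, $\Pi^+-\Pi^*$ has the sign of $p-\underline p_B$, and $\Pi^*-\Pi^-$ has the sign of $\overline p_B-p$.

### A. Prices inside the interval

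The income of (3) tends to $\Pi^+$ as $\lambda\to1$. Consider also the nonnegative premiums
$$\tilde\pi_k^t=(V_k^t-V_1^t)\big[(1-\lambda)\ell^t+\lambda\underline q^t\big],\qquad k\ge1,$$
whose income tends to $\Pi^-$. We check that they satisfy (7) for large $N$.

If $m\le k$, including $m=0$, the left side of (7) is at most $z\cdot\ell$, which suffices by (1). If $m>k$, the left side equals $z\cdot\ell+\lambda d$, where $d=z\cdot(\underline q-\ell)\ge0$. The case $d=0$ again follows from (1). If $d>0$, apply (8) to the event that the draw is held and the user's block comes last:
$$\rho^a(z\cdot\bar X_i)\ge z\cdot\ell+d-\frac{\ln(B/\varepsilon)}{aN}.$$
For $\lambda<1$, this suffices when $N$ is large.

Fix $\lambda<1$ so that $\Pi^*$ lies between the two incomes. For large $N$, both contracts satisfy (7). These conditions are linear in the premiums, so a convex combination of the two contracts is valid and has income $\Pi^*$. It attains the lower bound $C(r^\dagger)+\xi$ on users' cost.

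### B. Prices outside the interval

Theorem 2 gives $\Pi\le\Pi^++\eta$ for every valid contract.

For a lower bound, use the constraint that user $i$, if of type 1, would not prefer item $k(i)$. With $z^t=(V_{k(i)}^t-V_1^t)D_i^t$, it implies
$$\sum_t\pi_{k(i)}^tD_i^t\ge\sum_t\pi_1^tD_i^t-\rho^{\bar a}(-z\cdot\bar X_i)\ge z\cdot\underline q-\frac{\bar aM_i^2}8.$$
The last step uses $\pi_1^t\ge0$, the bound $X_b^{nt}\ge x_B(L^{nt})$, and (11). Summing gives $\Pi\ge\Pi^--\eta$.

If $\Pi^*>\Pi^+$ or $\Pi^*<\Pi^-$, these bounds exclude $\Pi^*$ once $\bar a$ is small enough. ∎

## Appendix V. Proof of Theorem 4

### A. A sufficient condition

Fix $r>r^\ddagger$ and let $\mu=1-r^\ddagger/r\in(0,1]$. For a function $h$, let $\hat h$ be the value at $r^\ddagger$ of its secant line through $r$ and $r^+$:
$$\hat h=h(r)+\mu(B-1)\big[h(r)-h(r^+)\big].$$
Lemma 1 and convexity give $q_\mu^t=\hat\ell^t\le\ell^t(r^\ddagger)$. By (5) and (9), the profit at $\lambda=\mu$ is $\hat C+\hat f-C(r)$. The profit at $\lambda=0$ is $f(r)<\xi$. Suppose that
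$$\hat C-C(r)+\hat f>\xi.\tag{12}$$
Then some $\lambda\in(0,\mu)$ gives profit exactly $\xi$, and $q_\lambda^t\le q_\mu^t\le\ell^t(r^\ddagger)$. A user of type $k$ has the certain cost
$$\sum_t\big[p+(V_k^t-p)q_\lambda^t\big]D_i^t.$$
His expected cost in the no-insurance benchmark is the same expression with $\ell^t(r^\ddagger)$ in place of $q_\lambda^t$. So part 2 holds whenever (12) does.

### B. Choice of capacity

The continuous function $C(r)-C(r^+)$ is positive at $(1-1/B)r^\dagger$ and negative at $r^\dagger$. It has a zero $r_B$ strictly between them. Since $r^\dagger<r_B^+<Br^\dagger/(B-1)$,
$$C(r_B)=C(r_B^+)\le cr_B^++\sum_tA^t\ell^t(r^\dagger)\le\frac B{B-1}C(r^\dagger).$$

If $r^\ddagger\ge r_B$, take $r=r^\ddagger$ and $\lambda=0$. The profit is $\xi$, part 2 holds with equality, and $C(r^\ddagger)\le C(r_B)$.

Otherwise take $r=r_B$, so that $\hat C=C(r)$. Concavity gives $\hat f\ge f(r^\ddagger)=\xi$, with equality only if $f$ is affine on $[r^\ddagger,r_B^+]$. Since $p>0$, equality would make every convex function $\ell^t$ affine on that interval, and hence also $C$. This is impossible, because the unique minimizer of $C$ lies in its interior. So (12) holds.

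In both cases, validity follows from Theorem 1.

### C. Exact optimality for large $B$

Let $C$ be differentiable at $r^\dagger$, and take $r=r^\dagger$. Then $\hat C-C(r^\dagger)\to0$ as $B\to\infty$. Writing $f'_+$ for the right derivative, concavity gives
$$\hat f\ge f(r^\dagger)-f'_+(r^\dagger)(r^\dagger-r^\ddagger)\ge f(r^\ddagger)=\xi.$$
Equality in the second step would make $f$, and hence $C$, affine on $[r^\ddagger,r^\dagger]$. The slope of $C$ there would be $C'(r^\dagger)=0$, contradicting uniqueness. The middle term therefore exceeds $\xi$. It does not depend on $B$, so (12) holds for all large $B$.

### D. Tightness

Take one hour, $D_a=1$, $\Theta\equiv1$, one type with $V>c$, $\xi=0$ and $0<p<c$. Then $r^\dagger=1$, $C(r^\dagger)=c$ and $r^\ddagger=0$.

At capacity $r$, the shortage is the constant $L=(1-r)^+$. Under any rule, an uninsured user's cost never exceeds $p+VBL$ per unit of demand. A voluntary contract with nonnegative profit therefore requires
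$$c+(V-c)L\le C(r)\le p+VBL.$$
It follows that $L\ge(c-p)/(V(B-1)+c)$, and so
$$\frac{C(r)}{C(r^\dagger)}\ge1+\frac{(V-c)(c-p)}{c\,(V(B-1)+c)}.$$
The right side tends to $B/(B-1)$ as $V\to\infty$ and $p\to0$.

Under exact proportional sharing, this instance has no risk. The profit is then at most $f(r)$, which forces $r=0$ and gives the unbounded ratio $V/c$. ∎

## Appendix VI. Proofs of Propositions 2 and 3

### A. Proposition 2

Draw a user $j$ and a number $U\in[0,1]$ once, uniformly and independently. In hour $t$, place the users around a circle of length one as arcs of lengths $w_i^t=D_i^t/D_a^t$, with user $j$ starting at $0$. Shed the arc from $U$ to $U+L^{nt}$, modulo one. This sheds the required load, and each point is shed with conditional probability $L^{nt}$.

For $s\in(0,1)$, the event $\{j=i,\ U\le s\}$ has probability $s/I$. On it, the shed arc covers at least $\min\{w_i^t,L^{nt}\}-s$ of user $i$'s arc. Since $w_i^t\le1/B$, he loses at least the fraction $x_1(L^{nt})-s/w_i^t$. For $z\ge0$, (8) gives
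$$\rho^a(z\cdot\bar X_i)\ge z\cdot\bar q-s\sum_t\frac{z^t}{w_i^t}-\frac{\ln(I/s)}{aN}.$$
Only finitely many vectors $z$ occur in (7). Choose $s$ small and then $N$ large, so that the two subtracted terms total at most $(1-\lambda)g$. The argument of Appendix I now proves validity. Profits and insured costs are unchanged, so Sections A and B of Appendix V apply. ∎

### B. Proposition 3

Let $W$ be user $i$'s total cost over the horizon under a choice $(v,\delta)$. Since $\mathbb E_{Q_i}\bar X_i=q_\lambda$, every choice satisfies
$$\mathbb E_{Q_i}W=W_0:=N\sum_t\big[p+(V_i^t-p)q_\lambda^t\big]D_i^t.$$
With $v^t=V_i^t-p$, his cost is $W^*=W_0+\delta(\mathbf 1_{G_i}-Q_i(G_i))$.

Consider the ratio of $u_i'(-W^*)$ on $G_i$ to its value off $G_i$. It is continuous in $\delta$, equals $1$ at $\delta=0$, and is at least $e^{a\delta}$. It therefore equals $\gamma$ for some $\delta\le a^{-1}\ln\gamma$. The density $dQ_i/d\mathbb P$ is also constant on and off $G_i$, with the same ratio $\gamma$. Thus $u_i'(-W^*)=\kappa\,dQ_i/d\mathbb P$ for some $\kappa>0$. By concavity, every choice satisfies
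$$\mathbb Eu_i(-W)-\mathbb Eu_i(-W^*)\le\kappa\,\mathbb E_{Q_i}[W^*-W]=0.$$
Equality requires $W=W^*$ almost surely. So true cover is optimal, and all optimal choices have the same cost.

His expected cost is $W_0-\lambda(1-\varepsilon/B)\delta$, which lies in $[W_0-a^{-1}\ln\gamma,\ W_0]$. Summing over users and dividing by $N$ gives the profit bound. His daily certainty equivalent is at most $W_0/N$, because true cover with $\delta=0$ is available.

Finally, take $r$ and $\lambda$ from Appendix V. If $\lambda=0$, then $\gamma=1$ and no profit is lost. Otherwise fix $\lambda'\in(\lambda,\mu)$, and let $\gamma'$ be the corresponding value of $\gamma$. Increase $\lambda$ by
$$\frac{I\ln\gamma'}{aN\,(\bar f(r)-f(r))}.$$
For large $N$ the new value is at most $\lambda'$. The profit then lies in $[\xi,\ \xi+I\ln\gamma'/(aN)]$, and the rates $q_\lambda^t$ remain at most $\ell^t(r^\ddagger)$. ∎
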